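# A Short Proof of the Convergence Criterion for Preconditioned Hermitian and Skew-Hermitian Splitting Methods for Positive Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a complex matrix with positive semidefinite Hermitian part, a Hermitian positive definite preconditioner and a positive iteration parameter, Bai, Golub and Li showed that the preconditioned Hermitian and skew-Hermitian splitting iteration has spectral radius at most one. Equality holds exactly when the preconditioned matrix has an eigenvalue on the imaginary axis. We give a short proof of their full theorem. Both the bound and its equality case are read from the two half-steps of the iteration, with no matrix decomposition and no matrix norm. The argument also applies to any splitting into a Hermitian positive semidefinite matrix and a matrix with positive semidefinite Hermitian part.

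**Keywords:** Positive semidefinite matrix, Hermitian and skew-Hermitian splitting, alternating iteration, spectral radius, reducing eigenvalue.

**AMS(MOS) Subject Classifications:** 65F10, 15A18.

## 1 Introduction

This paper concerns splitting iterations for the linear system

$$Ax=b,\qquad A\in\mathbf C^{n\times n},\quad x,b\in\mathbf C^n. \tag{1.1}$$

Write

$$\mathcal H(A)=\tfrac12(A+A^*),\qquad \mathcal S(A)=\tfrac12(A-A^*).$$

We call $A$ *positive definite* or *positive semidefinite* when the Hermitian matrix $\mathcal H(A)$ has that property.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [3] alternates between $\mathcal H(A)$ and $\mathcal S(A)$. They proved that it converges for every positive parameter when $A$ is positive definite. Benzi and Golub [5] extended this to a class of saddle-point matrices, which are in general only semidefinite. Bai, Golub and Li [2, Theorem 3.1] then settled the general semidefinite case for the preconditioned HSS (PHSS) iteration. Its spectral radius never exceeds one, and it equals one exactly when the preconditioned matrix has an eigenvalue on the imaginary axis. These proofs replace the iteration matrix by a product of two Cayley transforms, and analyze that product through the spectral decomposition of $\mathcal H(A)$.

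The closest later work known to us is that of Masoudi and Salkuyeh [8] on splittings into two positive semidefinite matrices. Their Theorem 3.1 bounds each eigenvalue by means of norms of Cayley transforms, and it already uses the half-step vector that we call $y$ below. Their Theorem 3.2 compares squared lengths in the eigenvalue equation and obtains a necessary and sufficient condition for convergence. That condition is stated in terms of the eigenvectors of the iteration matrix itself, so further work is needed to reach the criterion of [2].

In this paper we prove the theorem of [2] directly from the two half-step equations for one eigenvector $x$. Subtracting their squared lengths gives the bound. In the case of equality, the same two equations put $x$ and $\mathcal S(A)x$ on a single line in the null space of $\mathcal H(A)$, and this is the criterion.

Two ingredients are classical. The expansion of squared lengths is the computation behind Kellogg's lemma [6] and the energy estimates for the Peaceman–Rachford method; see Lions and Mercier [7]. The link between imaginary eigenvalues of $A$ and the null space of $\mathcal H(A)$, and its proof by a quadratic form, are also standard; see [1, Proposition 2.6] for the statement. Our contribution is the direct treatment of the equality case, which joins these ingredients into a complete proof. None of the cited results is assumed.

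## 2 The Preconditioned HSS Iteration

Fix $\alpha>0$ and a Hermitian positive definite matrix $P=R^*R$, where $R\in\mathbf C^{n\times n}$ is nonsingular. Let $A$ be positive semidefinite, and abbreviate $H=\mathcal H(A)$ and $S=\mathcal S(A)$. For every vector $v$,

$$\operatorname{Re}v^*Sv=0,\qquad \operatorname{Re}v^*Av=v^*Hv\ge0. \tag{2.1}$$

Thus $\alpha P+H$ and $\alpha P+S$ are positive definite, and hence nonsingular.

**The PHSS Iteration Method.** Starting from $x^{(0)}\in\mathbf C^n$, solve for $k=0,1,2,\ldots$

$$\begin{cases}(\alpha P+H)\,x^{(k+\frac12)}=(\alpha P-S)\,x^{(k)}+b,\\[2pt] (\alpha P+S)\,x^{(k+1)}=(\alpha P-H)\,x^{(k+\frac12)}+b.\end{cases}$$

Each full step multiplies the error by

$$\mathcal L(\alpha,P)=(\alpha P+S)^{-1}(\alpha P-H)(\alpha P+H)^{-1}(\alpha P-S). \tag{2.2}$$

As in [2], a change of variables removes the preconditioner. Put $\widehat A=R^{-*}AR^{-1}$, where $R^{-*}=(R^*)^{-1}$. Then

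$$\alpha P\pm H=R^*\big(\alpha I\pm\mathcal H(\widehat A)\big)R,\qquad \alpha P\pm S=R^*\big(\alpha I\pm\mathcal S(\widehat A)\big)R.$$

Substitution in (2.2) gives

$$\mathcal L(\alpha,P)=R^{-1}\widehat{\mathcal L}(\alpha,I)R, \tag{2.3}$$

where $\widehat{\mathcal L}$ is the iteration matrix for the positive semidefinite matrix $\widehat A$.

We also use the familiar fact that, for any Hermitian positive semidefinite $H$,

$$v^*Hv=0\quad\Longrightarrow\quad Hv=0. \tag{2.4}$$

Indeed, if $w=Hv$ were nonzero, then $(v-tw)^*H(v-tw)=-2t\|w\|^2+t^2w^*Hw$ would be negative for small $t>0$. Here and below, $\|\cdot\|$ is the Euclidean length of a vector.

## 3 Convergence Theorems

Following [2], an eigenvalue $\mu$ of a matrix $W$ is *reducing* if some $x\ne0$ satisfies both $Wx=\mu x$ and $W^*x=\bar\mu x$. The next statement is Theorem 3.1 of [2], with its equivalent conditions listed separately. The matrix $A$ may be singular.

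**Theorem 3.1** (Bai, Golub and Li). *Let $A\in\mathbf C^{n\times n}$ be positive semidefinite and $R\in\mathbf C^{n\times n}$ be nonsingular. Put $P=R^*R$ and $\widehat A=R^{-*}AR^{-1}$. For each $\alpha>0$, the spectral radius of the iteration matrix satisfies*

$$\rho(\mathcal L(\alpha,P))\le1,$$

*and the following are equivalent:*

*(a) $\rho(\mathcal L(\alpha,P))=1$;*

*(b) some eigenvector of $\mathcal S(\widehat A)$ lies in the null space of $\mathcal H(\widehat A)$;*

*(c) $\widehat A$ has a reducing eigenvalue $i\xi$ with $\xi\in\mathbf R$;*

*(d) $\widehat A$ has an eigenvalue $i\xi$ with $\xi\in\mathbf R$.*

*Proof.* By (2.3) we may take $R=P=I$. Let $\mathcal L(\alpha,I)x=\lambda x$ with $x\ne0$, and let $y=(\alpha I+H)^{-1}(\alpha I-S)x$ be the half-step from $x$. Then

$$\alpha y+Hy=\alpha x-Sx,\qquad \alpha y-Hy=\lambda(\alpha x+Sx). \tag{3.1}$$

Take squared lengths and subtract. Since $\operatorname{Re}x^*Sx=0$, we get

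$$4\alpha\,y^*Hy=(1-|\lambda|^2)\big(\alpha^2\|x\|^2+\|Sx\|^2\big). \tag{3.2}$$

The left side is nonnegative, so $|\lambda|\le1$.

(a) ⇒ (b). Choose $\lambda$ with $|\lambda|=1$. Then $Hy=0$ by (3.2) and (2.4). By (3.1), both $\alpha x-Sx$ and $\alpha x+Sx$ are now multiples of $y$, and hence so are $x$ and $Sx$. Since $x\ne0$, it is an eigenvector of $S$ with $Hx=0$.

(b) ⇒ (c) ⇒ (d). If $Hx=0$ and $Sx=i\xi x$ with $x\ne0$, then $\xi$ is real by (2.1). Moreover, $Ax=i\xi x$ and $A^*x=(H-S)x=-i\xi x$. This gives (c), which contains (d).

(d) ⇒ (a). If $Ax=i\xi x$ with $x\neq0$, then $x^*Hx=\operatorname{Re}x^*Ax=0$. So $Hx=0$ and $Sx=i\xi x$, and (2.2) gives

$$\mathcal L(\alpha,I)x=\frac{\alpha-i\xi}{\alpha+i\xi}\,x.$$

This eigenvalue has modulus one. □

Conditions (b)–(d) do not involve $\alpha$. For fixed $P$, therefore, the spectral radius is less than one either for all $\alpha>0$ or for none.

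The same vector $x$ passes through all the implications, so the proof also identifies the error components that fail to decay.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let $x\ne0$ and $|\lambda|=1$. Then $\mathcal L(\alpha,P)x=\lambda x$ if and only if, for some $\xi\in\mathbf R$,*

$$Ax=i\xi Px\qquad\text{and}\qquad\lambda=\frac{\alpha-i\xi}{\alpha+i\xi}.$$

*Proof.* The case $P=I$ was shown above. In general, apply it to $\widehat A$ and $Rx$, using (2.3). The equation $\widehat ARx=i\xi Rx$ is equivalent to $Ax=i\xi Px$. □

We now compare the proof of Theorem 3.1 with the one in [2]. Both begin with the reduction to $P=I$, and both evaluate the iteration on a common eigenvector of $H$ and $S$. The other steps are as follows.

| Assertion | Proof in [2] | Proof above |
|---|---|---|
| $\rho\le1$ | Pass to a similar product of Cayley transforms, diagonalize $H$, find the singular values of the product, and bound $\rho$ by the spectral norm. | Identity (3.2). |
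| (a) ⇒ (b) | Reorder the product again, use unitarity, expand an eigenvector in an orthonormal eigenbasis of $H$, eliminate coefficients, and invert the Cayley transform of $S$. | Put $Hy=0$ in (3.1). |
| (d) ⇒ (c) | Triangularize $A$ unitarily and examine the first column. | Take the real part of $x^*Ax$. |

The saving comes from keeping the half-step $y$ and the exact identity (3.2). No estimate is made, so there is no equality case of a norm inequality to recover afterwards.

## 4 Applications

The proof uses so little about $S$ that it carries over to other splittings. In Benzi's generalized HSS method [4], part of $\mathcal H(A)$ is moved into the second half-step. This gives a splitting $A=G+T$ in which $G$ is Hermitian positive semidefinite and $T$ is positive semidefinite. Convergence for positive definite $A$ is shown in [8, Corollary 3.3 and Remark 3.2]. For semidefinite $A$, the criterion is the same as for PHSS, although the Cayley transform of $T$ need not be unitary.

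**Theorem 4.1.** *Let $A=G+T\in\mathbf C^{n\times n}$, with $G$ Hermitian positive semidefinite and $T$ positive semidefinite. Let $\alpha$, $P$ and $\widehat A$ be as in Theorem 3.1, and put*

$$\mathcal L_G(\alpha,P)=(\alpha P+T)^{-1}(\alpha P-G)(\alpha P+G)^{-1}(\alpha P-T).$$

*Then $\rho(\mathcal L_G(\alpha,P))\le1$, with equality if and only if $\widehat A$ has an eigenvalue $i\xi$ with $\xi\in\mathbf R$.*

*Proof.* As in §2, the inverses exist and we may take $R=P=I$. For an eigenpair $(\lambda,x)$, put $y=(\alpha I+G)^{-1}(\alpha I-T)x$. Then (3.1) holds with $G,T$ in place of $H,S$. Subtracting squared lengths gives

$$4\alpha\,\big(y^*Gy+\operatorname{Re}x^*Tx\big)=(1-|\lambda|^2)\,\|\alpha x+Tx\|^2.$$

Both terms on the left are nonnegative and $\alpha x+Tx\neq0$, so $|\lambda|\le1$.

If $|\lambda|=1$, then $Gy=0$ and $\operatorname{Re}x^*Tx=0$. As before, $x$ and $Tx$ are multiples of $y$. Hence $Gx=0$ and $Ax=Tx=i\xi x$ with $\xi$ real.

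Conversely, let $Ax=i\xi x$ with $x\ne0$ and $\xi$ real. Then $x^*Gx+\operatorname{Re}x^*Tx=0$, so $Gx=0$ and $Tx=i\xi x$. Thus $(\alpha-i\xi)/(\alpha+i\xi)$ is an eigenvalue of $\mathcal L_G(\alpha,I)$. □

Finally, consider the saddle-point matrix

$$A=\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}. \tag{4.1}$$

The next corollary recovers the convergence theorem of [5] and the two-block case of [2, Theorem 4.2]. The preconditioner need not be block diagonal.

**Corollary 4.2.** *In (4.1), let $B$ be positive definite, let $C$ be Hermitian positive semidefinite, and assume $\operatorname{null}(C)\cap\operatorname{null}(E)=\{0\}$. Then $\rho(\mathcal L(\alpha,P))<1$ for every $\alpha>0$ and every Hermitian positive definite $P$. The same holds for $\mathcal L_G(\alpha,P)$, for every splitting allowed in Theorem 4.1.*

*Proof.* The matrix $\mathcal H(A)=\mathcal H(B)\oplus C$ is positive semidefinite. By Theorems 3.1 and 4.1, it suffices to show that $Ax=i\xi Px$ with $\xi\in\mathbf R$ has no solution $x\ne0$.

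Suppose that $x$ is such a solution, with blocks $x_1$ and $x_2$. Then $x^*\mathcal H(A)x=0$, so $x_1=0$ and $Cx_2=0$. Hence

$$i\xi\,x^*Px=x^*Ax=x_2^*Cx_2=0,$$

which forces $\xi=0$. Now $Ax=0$ gives $Ex_2=0$, and so $x_2=0$. This contradicts $x\neq0$. □
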